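# A Direct Solution of Manna-Pnueli Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Manna-Pnueli games were introduced by Hausmann et al. (2025) for LTL$_f$+ and PPLTL+ synthesis. Their main theorem states that games with $n$ nodes, $k$ Emerson-Lei events and $d$ local events can be solved in time $\mathcal O(k!\cdot n^{k+2}\cdot 2^d)$, with $k!\cdot 2^d$ memory values. The known proof reduces the game to a DAG of Emerson-Lei games and then invokes the McNaughton-Zielonka theorem. We give a short, self-contained proof in which one recursive procedure, with one invariant, replaces both stages. We keep the original conventions: distinct atoms use distinct events, there are at most $n$ events, and evaluating the objective or operating on a set of events counts as one step. For games with $m$ edges, the proof yields the same memory bound and the smaller running time $\mathcal O(m\cdot n^k\cdot 2^d)$.

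## 1 Introduction

The subject of this paper is a simpler proof of the time and memory bounds for Manna-Pnueli (MP) games.

The logics LTL$_f$+ and PPLTL+ (Aminof et al. 2025) combine guarantee, safety, recurrence and persistence properties, following the hierarchy of Manna and Pnueli (1990). Their synthesis problems lead to games whose objectives combine the same four kinds of conditions. Recurrence and persistence conditions alone give Emerson-Lei (EL) games. Hausmann et al. (2025, Theorem 4) showed that each additional guarantee or safety condition costs only a factor of two in the time and memory bounds.

Their proof has two stages. The first extends the arena by the local events seen so far, defines an auxiliary EL objective, proves the two games equivalent, and splits the new game into a DAG of subgames. The second solves these subgames by the theorem of McNaughton (1993) and Zielonka (1998). That theorem has its own induction over subarenas, attractors and traps, and its symbolic version uses Zielonka trees and fixpoint equation systems (Hausmann, Lehaut, and Piterman 2024).

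Are two stages needed? To compose the subgames, one must already allow *exits*, that is, nodes at which a play stops with a prescribed winner. We observe that exits also suffice to solve the subgames. To eliminate an event, we provisionally turn its nodes into exits won by one player. Whatever the opponent wins despite this concession is really won. If the opponent wins nothing, whichever event is conceded, then the first player wins by always aiming at the event that has been absent longest. A single invariant thus covers both the recursion on events and the composition along the DAG. No auxiliary objective, trap argument or theorem on EL games is needed.

Under the conventions listed in the abstract, we obtain the following.

- We prove the theorem of Hausmann et al. from the definitions, including determinacy. The game-theoretic argument is Lemma 1.
- We obtain running time $\mathcal O(m\cdot n^k\cdot 2^d)$, with a memory of size $k!\cdot 2^d$ whose updates depend only on the events seen.
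- For arenas that already have memory for local events, we obtain time $\mathcal O(m\cdot n^k)$ and $k!$ memory values.

The ingredients are classical, and our contribution is to arrange them into one short argument. We take the extended arena and its acyclic structure from Hausmann et al. (2025). The case distinction on events is that of McNaughton and Zielonka, and the memory is a latest appearance record (Gurevich and Harrington 1982). Nodes with prescribed winners have been used for parity games (Fijalkow 2018; Le Roux 2018; Lapauw, Bruynooghe, and Denecker 2021) and for Rabin games (Di Stasio and Vardi 2026). Treating bottom components first is familiar from parity game solvers (Friedmann and Lange 2009; Gazda and Willemse 2013). Liang, Khoussainov, and Xiao (2024) count recursive calls for coloured Muller games in a way similar to Lemma 2.

## 2 Preliminaries

**Games on finite graphs.** An *arena* is a finite directed graph $(V,E)$ in which every node $v$ has a nonempty set $E(v)$ of successors. Each node is owned by player $0$ (the system) or player $1$ (the environment). We write $\bar q=1-q$, $n=|V|$ and $m=|E|$, so that $n\le m\le n^2$. A *play* is an infinite path, and an objective assigns a winner to each play.

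For $W\subseteq V$, the set $\mathsf{Cpre}_q(W)$ consists of the nodes of player $q$ with some successor in $W$ and the nodes of player $\bar q$ with all successors in $W$.

**Strategies.** A strategy for player $q$ with memory $M$ takes the current node and memory value. It returns the next memory value and, if $q$ owns the node, a successor. It *wins* a node if $q$ wins all plays from that node that follow it, starting from its initial memory value. To *solve* a game is to compute the nodes won by each player, together with winning strategies.

## 3 MP Games

An *MP game* is an arena whose nodes are labelled with sets of events, together with a Boolean formula $\varphi$ over atoms $\mathsf F\,a$, $\mathsf G\,a$, $\mathsf{GF}\,a$ and $\mathsf{FG}\,a$. These atoms say that event $a$ occurs at some, all, infinitely many, and all but finitely many positions of a play, respectively. Player $0$ wins exactly the plays that satisfy $\varphi$.

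**Conventions.** As in Hausmann et al. (2025, Sections 4 and 6), distinct atoms use distinct events, and there are at most $n$ events. The $d$ events of $\mathsf F$- and $\mathsf G$-atoms are *local*. The other $k$ are *EL events*.

Like the original bound, ours does not charge for the size of $\varphi$. Evaluating $\varphi$ on a truth assignment counts as one step, as does an operation on sets of events. Tabulating $\varphi$ in advance would add $\mathcal O(2^{k+d}|\varphi|)$ steps.

**Normal form.** We have $\mathsf G\,a\equiv\neg\mathsf F\,\neg a$ and $\mathsf{FG}\,a\equiv\neg\mathsf{GF}\,\neg a$. After complementing the events of these atoms in the labelling, we may therefore assume that only $\mathsf F$- and $\mathsf{GF}$-atoms occur.

Let $\mathsf{loc}(v)$ and $\mathsf{el}(v)$ be the local and the EL events of node $v$. Let $\mathsf{Occ}(\pi)$ be the set of local events that occur in a play $\pi$, and $\mathsf{Inf}(\pi)$ the set of EL events that occur infinitely often. The winner of $\pi$ is then

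$$f(\mathsf{Occ}(\pi),\mathsf{Inf}(\pi))\in\{0,1\},$$

where $f$ is computed by evaluating $\varphi$. We use no other property of the objective.

**Layers.** An arena *has memory for local events* if $\mathsf{loc}(v)\subseteq\mathsf{loc}(w)$ for every edge $(v,w)$. In such an arena, $\mathsf{Occ}(\pi)$ is the eventual value of $\mathsf{loc}$ along $\pi$. Hence *deleting a finite prefix of a play does not change its winner*.

A *layering* of such an arena is an ordered partition of $V$ into *layers*, such that $\mathsf{loc}$ is constant on each layer and no edge leads to an earlier layer.

## 4 Synthesis via MP Games

We recall how the solution of MP games applies to synthesis, following Hausmann et al. (2025). Nothing in Section 5 depends on this section.

An LTL$_f$+ (resp. PPLTL+) formula $\Psi$ is a Boolean combination of atoms $\mathbb Q_i\Phi_i$, where each $\Phi_i$ is an LTL$_f$ (resp. PPLTL) formula. The quantifier $\mathbb Q_i\in\{\exists,\forall,\forall\exists,\exists\forall\}$ requires $\Phi_i$ to hold on some, all, infinitely many, or all but finitely many nonempty prefixes of a trace. In each step, the system chooses a valuation $x$ of its propositions, and then the environment chooses a valuation $y$ of the others. Synthesis asks for a system strategy that enforces $\Psi$.

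A formula $\Phi$ can be translated to an equivalent DFA in time $2^{2^{\mathcal O(|\Phi|)}}$ for LTL$_f$ (De Giacomo and Vardi 2015) and $2^{\mathcal O(|\Phi|)}$ for PPLTL (De Giacomo et al. 2020). Give the DFA for $\Phi_i$ a fresh copy of its initial state, accepting exactly if $\mathbb Q_i=\forall$. Take the product of these DFAs, with transition function $\delta$.

The arena has moves $u\to(u,x)\to(u,x,y)\to\delta(u,x\cup y)$, where the system owns the product states $u$ and the environment owns the other nodes. The nodes $u$, $(u,x)$ and $(u,x,y)$ carry event $i$ if the $i$-th component of $u$ is accepting. Replace each atom $\mathbb Q_i\Phi_i$ by $\mathsf F\,i$, $\mathsf G\,i$, $\mathsf{GF}\,i$ or $\mathsf{FG}\,i$, according to its quantifier.

Plays from the initial state correspond to traces, and each new atom holds on a play exactly if the old one holds on the trace. The game has at most $\min(n,|\Psi|)$ events, and $n$ is $2^{2^{\mathcal O(|\Psi|)}}$ (resp. $2^{\mathcal O(|\Psi|)}$). Theorem 1 below therefore recovers the known upper bounds.

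**Proposition 1** (Aminof et al. 2025; Hausmann et al. 2025). *LTL$_f$+ synthesis is in 2EXPTIME, and PPLTL+ synthesis is in EXPTIME.*

## 5 Solution of MP Games

We first solve games that have memory for local events and come with a layering. Fix such a game. The general case follows at the end of the section.

**The procedure.** $\mathsf{Solve}(U,W_0,W_1)$ takes three disjoint sets of nodes such that all successors of nodes in $U$ lie in $U\cup W_0\cup W_1$. The nodes of $U$ are undecided, and those of $W_q$ are treated as exits won by player $q$.

While $U\ne\emptyset$, the procedure performs a *round*. It determines a player $q$ and a nonempty set $D\subseteq U$ by the following steps, and moves $D$ from $U$ to $W_q$.

**Step 1.** If $U\cap\mathsf{Cpre}_q(W_q)$ is nonempty for some $q$, let $D$ be this set.

**Step 2.** Otherwise, let $S$ be the part of $U$ in the last layer that meets $U$, and let $L$ be the value of $\mathsf{loc}$ on $S$. Put

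$$C=\bigcup_{v\in S}\mathsf{el}(v),\qquad p=f(L,C),\qquad S_c=\{v\in S\mid c\notin\mathsf{el}(v)\}.$$

For each $c\in C$, call $\mathsf{Solve}$ on $S_c$, with $S\setminus S_c$ added to $W_p$. The changes to $W_0$ and $W_1$ last only for that call. If one of these calls assigns nodes of $S_c$ to $\bar p$, let $D$ be the set of all nodes that this call assigns to $\bar p$, and let $q=\bar p$.

**Step 3.** If none does, let $D=S$ and $q=p$.

By the choice of the layer,

$$E(v)\subseteq S\cup W_0\cup W_1\quad\text{for all }v\in S,\tag{1}$$

so the recursive calls have admissible arguments. The procedure terminates because $|S_c|<|U|$ and every round shrinks $U$.

**Correctness.** All strategies use the same memory. A *record* is an ordering of the $k$ EL events. When the play leaves a node $v$, the events in $\mathsf{el}(v)$ move to the back of the record, and the relative orders of the moved and of the unmoved events are preserved. A strategy then only has to specify a move $\sigma(v,\mu)$ for each of its player's nodes $v$ and each record $\mu$.

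For disjoint sets $D$ and $T$, say that $q$ *wins $D$ up to $T$* if $q$ has such a strategy on $D$ with the following property. Every play that starts in $D$, with any initial record, and follows the strategy while in $D$,

- stays in $D$ forever and is won by $q$, or
- has its first node outside $D$ in $T$.

**Lemma 1.** *If a call $\mathsf{Solve}(U,T_0,T_1)$ assigns the set $X_q\subseteq U$ to player $q$, then $q$ wins $X_q$ up to $T_q$.*

*Proof.* We use induction on $|U|$.

Suppose that $q$ wins $X$ up to $T$, and wins $D$ up to $T\cup X$. Then the union of the two strategies wins $X\cup D$ up to $T$. Indeed, a play from $D$ is won inside $D$, exits to $T$, or enters $X$ with some record. In the last case it exits to $T$ or is won inside $X$, since finite prefixes do not affect the winner. It therefore suffices to show that, in each round, $q$ wins $D$ up to the current set $W_q$.

*Step 1.* Player $q$ forces the play into $W_q$ in one move.

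*Step 2.* The recursive call was started with $W_{\bar p}$ unchanged. By induction, $\bar p$ wins $D$ up to $W_{\bar p}$.

*Step 3.* By induction, for each $c\in C$, player $p$ wins $S_c$ up to $W_p\cup(S\setminus S_c)$, using some strategy $\sigma_c$.

Since Step 1 did not apply, $S$ is disjoint from $\mathsf{Cpre}_{\bar p}(W_{\bar p})$. By (1), every move of $\bar p$ from $S$ thus leads into $S\cup W_p$, and every node of $p$ in $S$ has a *safe* move, meaning one into $S\cup W_p$.

Player $p$ plays as follows at node $v$ with record $\mu$:

> Let $c$ be the first event of $C$ in $\mu$. If $v\in S_c$, play $\sigma_c(v,\mu)$. If $v\notin S_c$, or if $C$ is empty, make a safe move.

The moves of $\sigma_c$ are safe as well, so a play can leave $S$ only into $W_p$.

Consider a play $\pi$ that stays in $S$. Then $\mathsf{Occ}(\pi)=L$ and $\mathsf{Inf}(\pi)\subseteq C$. If $\mathsf{Inf}(\pi)=C$, the winner is $f(L,C)=p$.

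Otherwise, the events of $C\setminus\mathsf{Inf}(\pi)$ eventually stop occurring, and all events of $\mathsf{Inf}(\pi)$ then move behind them in the record. From that point on, the first event of $C$ in the record is a fixed event $c$ that never occurs again. A suffix of $\pi$ therefore stays in $S_c$ and follows $\sigma_c$. Player $p$ wins this suffix, and hence wins $\pi$. ∎

In particular, $\mathsf{Solve}(V,\emptyset,\emptyset)$ partitions $V$ into two sets, each won by its player with $k!$ memory values. These sets are the winning regions.

**Example 1.** Let $\varphi=\mathsf F\,a\lor(\mathsf{GF}\,b_1\land\mathsf{GF}\,b_2)$ on the following arena, with layers $\{h,x,y,z\}$ and $\{t\}$.

| node | $h$ | $x$ | $y$ | $z$ | $t$ |
|---|---|---|---|---|---|
| owner | 0 | 1 | 0 | 1 | 0 |
| event | none | $b_1$ | $b_2$ | $b_1$ | $a$ |
| successors | $x,y,z$ | $h,t$ | $h$ | $h,z$ | $t$ |

The first round gives $t$ to player $0$ by Step 3. In the second round, $p=0$, but player $1$ wins $z$ even when $b_2$ is conceded. So Step 2 gives $z$ to player $1$. The third round gives $\{h,x,y\}$ to player $0$ by Step 3. The resulting strategy moves from $h$ to $x$ when $b_1$ is first in the record, and to $y$ otherwise.

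**Running time.** Each recursive call stays inside one layer, so the size of the layers determines the cost.

**Lemma 2.** *If every layer has at most $s$ nodes, where $s\ge k$, then the winning regions and strategies are computed in time $\mathcal O(m\cdot s^k)$.*

*Proof.* *Number of calls.* Consider a call on at most $t$ nodes of one layer, on which at most $j$ EL events occur. We claim that it gives rise to at most $(t+1)^j$ calls, itself included.

For $j=0$ there is no recursion. For $j>0$, the set $S$ shrinks between executions of Step 2. An execution with $|S|=i$ makes at most $j$ calls, each on at most $i-1$ nodes and $j-1$ events. By induction, the total is at most

$$1+\sum_{i=1}^{t} j\,i^{j-1}\;\le\;1+\sum_{i=1}^{t}\bigl((i+1)^j-i^j\bigr)\;=\;(t+1)^j .$$

The same count applies to the rounds that the outermost call spends on any one layer. Thus each layer hosts at most $(s+1)^k\le e\cdot s^k$ recursive calls.

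*Cost of a call.* At the start of a call, scan the edges with source in $U$ to build predecessor lists and to count each node's successors in $W_0$ and in $W_1$. Update the counters whenever a node leaves $U$. This maintains both sets of Step 1 in total time linear in the number of these edges. The sets $W_0$ and $W_1$ are stored as marks on nodes, and changes to the marks are undone when a recursive call returns.

Computing $S$, $C$ and $p$, or preparing and undoing a recursive call, takes time linear in the size of the layer. We charge this work to a recursive call of that round. A round with $C=\emptyset$ makes no call, but it finishes the layer, so it occurs at most once per layer in each call.

Hence the outermost call is charged $\mathcal O(m)$, and each recursive call is charged $\mathcal O(1)$ per edge with source in its layer. Summing over the layers gives $\mathcal O(m\cdot s^k)$.

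*Strategy extraction.* Within the same bound, each call stores for each node the step that decided it, its forcing or safe move if it needs one, and links to the recursive calls of that round. The move $\sigma(v,\mu)$ from Lemma 1 is found by descending at most $k$ levels of recursion and scanning $\mu$ once per level. Tabulating it for all records costs $\mathcal O(k!\,(k+1)^2)$ per node. This is $\mathcal O(s^k)$, since $k!\,(k+1)^2\le 2(k+1)^k\le 2(s+1)^k$. ∎

**Arena transformation.** Now let $G$ be an arbitrary MP game in normal form. Define a game $G'$ whose nodes are the pairs $(v,L)$, where $L\supseteq\mathsf{loc}(v)$ is a set of local events, and whose edges are

$$(v,L)\to(w,\,L\cup\mathsf{loc}(w))\qquad\text{for }w\in E(v).$$

The node $(v,L)$ has local events $L$, and it has the owner and the EL events of $v$. The function $f$ is unchanged.

This game has memory for local events and at most $m\cdot 2^d$ edges, and it is built in time $\mathcal O(m\cdot 2^d)$. Group its nodes by $L$, and order the groups by reading $L$ as a binary number. This is a layering with at most $n$ nodes per layer. Lemmas 1 and 2, with $s=n$, solve $G'$ in time $\mathcal O(m\cdot 2^d\cdot n^k)$.

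Plays from $v$ in $G$ correspond bijectively to plays from $(v,\mathsf{loc}(v))$ in $G'$, with the same sets $\mathsf{Occ}$ and $\mathsf{Inf}$. A winning strategy for $G'$ can therefore be played in $G$ by storing, next to the record, the set of local events seen so far. This takes $k!\cdot 2^d$ memory values, and proves the main result.

**Theorem 1.** *Under the conventions of Section 3, an MP game with $n$ nodes, $m$ edges, $k$ EL events and $d$ local events is determined and can be solved in time*

$$\mathcal O(m\cdot n^k\cdot 2^d)\;\subseteq\;\mathcal O(k!\cdot n^{k+2}\cdot 2^d).$$

*Both players have winning strategies on their regions with at most $k!\cdot 2^d$ memory values.*

If the arena already has memory for local events, no transformation is needed. The function $\mathsf{loc}$ is then constant on each strongly connected component. The components in topological order thus form a layering, and they can be computed in time $\mathcal O(m)$ (Tarjan 1972). Lemmas 1 and 2 give the following.

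**Corollary 1.** *Under the same conventions, MP games over arenas with memory for local events can be solved in time $\mathcal O(m\cdot n^k)$, with at most $k!$ memory values.*

**Remark 1.** Given the layers, $\mathsf{Solve}$ computes the winning regions using only evaluations of $f$, Boolean operations on sets of nodes, emptiness tests and $\mathsf{Cpre}$. It is therefore a symbolic algorithm. The time bounds above refer to explicitly represented arenas.

## 6 Discussion

We have proved the bounds for MP games with one invariant: each player wins the nodes assigned to them, up to their own exits. The bound for EL games that the original proof cites is the case $d=0$ of Theorem 1. The case $k=0$ covers obligation objectives, whose use in synthesis is studied by De Giacomo et al. (2026). There the procedure makes no recursive calls, and it runs in time linear in the size of the extended arena.

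We do not claim the best known running time. Hausmann, Jurdziński, and Piterman (2026) use universal trees to solve EL games faster when $n$ is large compared with $k$. Their strategies also attain the optimal memory for each objective, as characterized by Dziembowski, Jurdziński, and Walukiewicz (1997), whereas ours always use the full record. We have not implemented the procedure, and its practical performance remains to be compared with the solvers of Hausmann et al. (2025).
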